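# A Recurrence Criterion for Divide-and-Conquer Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$ regularized Gaussian maximum likelihood estimator of an inverse covariance matrix can be approximated by cutting the thresholded covariance graph into pieces and solving the pieces separately. We determine how fast this graph may grow before the approach breaks down. Fix the penalty $\lambda$, let the variances be at most one, and threshold at a fixed level below $\lambda$. Suppose that balls of radius $r$ have $O(r^2h(r))$ nodes, where $h(r)$ is nondecreasing and $h(r)/r$ is nonincreasing.

If $\sum_k 1/h(2^k)$ diverges, as it does for planar grids, then every positive semidefinite input has a solution whose bandwidth and condition number are bounded independently of the number $p$ of variables. Overlapping sub-problems then recover the solution with exponentially small error. Given the graph, each entry costs $\operatorname{polylog}(1/\epsilon)$ operations at accuracy $\epsilon$.

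If the series converges, then for every small $\lambda$ there are well-conditioned inputs of bounded degree on which any algorithm must read $\Omega(p)$ entries to approximate a single entry of the solution. The cause is long-range correlation created by the estimator itself. In three dimensions we show that this correlation arises for standard stationary kernels in a range of penalties, and that the failure can persist for sample covariances formed from $O(\log p)$ observations.

## 1 Introduction

Suppose that $n$ observations of a $p$-dimensional Gaussian Markov Random Field (GMRF) have sample covariance $S$. A standard estimate of the inverse covariance matrix is the graphical lasso

$$\Theta^*=\arg\min_{\Theta\succ0}\{-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_1\},\tag{1}$$

where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. In climate and imaging problems the variables are grid points and $p$ is very large. One would like to solve (1) a region at a time.

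Mazumder and Hastie [11] and Witten, Friedman and Simon [19] showed that (1) splits exactly over the connected components of the graph $\{|S_{ij}|>\lambda\}$. This graph often has a giant component. Hsieh, Dhillon, Ravikumar and Banerjee [8] therefore proposed to cut it anyway and to use the block solutions as a starting point, which worked very well on surface temperature data. Their error bound contains a factor $p$ and the extreme eigenvalues of the unknown $\Theta^*$. It leaves open the question behind the method: *inside a connected component, is the solution near a variable determined by the data near that variable?*

Later guarantees need assumptions on the solution. Fattahi and Sojoudi [6] and Zhang, Fattahi and Sojoudi [20] give fast methods under conditions that make the support of $\Theta^*$ equal to the thresholded graph. The linear time bound of [20] also needs a sparse Cholesky factor. Shin, Anitescu and Zavala [17] prove exponential decay of sensitivity for programs with local coupling and uniform regularity. Neither property is available in advance for (1), where every pair of variables may interact.

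We answer the question in terms of the input alone. Consider all positive semidefinite inputs with variances at most one whose graph, thresholded at a fixed level below $\lambda$, has volume growth $O(r^2h(r))$. For $h$ as in the abstract and all small $\lambda$, we prove that the solution is local throughout this class, whatever the implied constant, if and only if

$$\sum_{k\ge0}\frac1{h(2^k)}=\infty .\tag{2}$$

This is the classical volume test for recurrence of a random walk [14]. It holds in two dimensions and fails in three. Under (2) we obtain a linear time algorithm, given the graph, with no assumption on conditioning, incoherence, signs or stationarity. Its constants can be very large. When (2) fails, a single cut edge, placed anywhere, can change a fixed entry of $\Theta^*$ by a constant.

The closest precedent is in maximum entropy spectral estimation. There, a stationary field with finitely many prescribed covariances can acquire a singular spectral part in three dimensions but not in two [10, 16]. The same contrast appears in the spherical model [2] and the Mermin–Wagner theorem [13], and our arguments borrow from that circle of ideas. In those settings the interaction graph is prescribed. In (1) the estimator chooses the graph, so the range and strength of the interactions must themselves be bounded.

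Section 2 describes the algorithm and the class of inputs. Section 3 proves the criterion. Section 4 treats stationary fields and sample covariances in three dimensions.

## 2 The Overlapping Divide and Conquer Framework

Throughout, $0<\lambda\le1$, $S\succeq0$ and $S_{ii}\le1$. Problem (1) then has a unique solution [1]. With $W^*=(\Theta^*)^{-1}$, it is characterized by

$$W^*=S+\lambda Z,\qquad |Z_{ij}|\le1,\qquad Z_{ij}=\operatorname{sign}\Theta^*_{ij}\ \text{ if }\Theta^*_{ij}\ne0.\tag{3}$$

In particular $\lambda\le W^*_{ii}\le2$. We write $\circ$ for the entrywise product, $|\Theta|$ for the matrix of absolute values, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix.

Let $G$ be a graph on the variables, with adjacency $i\sim j$, distance $d(i,j)$ and closed balls $B(i,r)$. Algorithm 1 enlarges each cluster before solving it. For $r=0$ it returns the initial point of [8]. Keeping only the inner rows of each local solution is a familiar device in domain decomposition [3] and in estimation on a known graph [12].

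---

**Algorithm 1**: Divide and conquer with overlap

**Input**: $S$, $\lambda$, graph $G$, partition $\{\mathcal V_\alpha\}$, overlap $r$
**Output**: an approximation $\bar\Theta$ of $\Theta^*$

1. Let $\mathcal V_\alpha^+$ be the set of nodes within distance $r$ of $\mathcal V_\alpha$.
2. Solve (1) on each $\mathcal V_\alpha^+$, and pad the solution with zeros to get $\Theta^{(\alpha)}$.
3. For each $i\in\mathcal V_\alpha$, take row $i$ of $\bar\Theta$ from $\Theta^{(\alpha)}$.
4. Replace $\bar\Theta$ by $(\bar\Theta+\bar\Theta^T)/2$.

---

### 2.1 The class of inputs

A *growth function* is a nondecreasing $h:[1,\infty)\to[1,\infty)$ with $h(1)=1$ and $h(r)/r$ nonincreasing. For $A\ge1$ and $0<\delta\le1$, the class $\mathcal C(h,A,\lambda,\delta)$ consists of the pairs $(S,G)$, of any size, such that

- $|S_{ij}|\le(1-\delta)\lambda$ for all distinct nonadjacent $i,j$;
- $|B(i,r)|\le Ar^2h(r)$ for all $i$ and all $r\ge1$.

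For example, take a grid on which covariances beyond a fixed distance are at most $\lambda/2$ in absolute value. Then $\delta=1/2$ works, with $h=1$ in two dimensions and $h(r)=r$ in three.

Running times count arithmetic operations, given the adjacency lists of $G$ and random access to $S$. If $G$ is not given, thresholding finds it in $O(p^2)$ time.

## 3 Main Results: A Growth Criterion for GMRF

We first recall the exact decomposition, which follows from (3).

**Theorem 1** ([11, 19]). *If $|S_{ij}|\le\lambda$ whenever $i,j$ lie in different clusters of a partition, then $\Theta^*$ is block diagonal, and its blocks solve (1) on the clusters.*

Our main result describes what happens inside a component.

**Theorem 2.** *Let $h$ be a growth function.*

*(a) Suppose (2) holds. For all $A,\lambda,\delta$ there are $C,c>0$ such that, for every input in $\mathcal C(h,A,\lambda,\delta)$, every partition and every $r\ge0$,*

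$$\|\bar\Theta-\Theta^*\|_2\le Ce^{-cr}.$$

*Any one entry of $\Theta^*$ can be computed to accuracy $\epsilon\le1/2$ in $\operatorname{polylog}(1/\epsilon)$ operations. The whole matrix can be computed to spectral accuracy $\epsilon$ in $p\operatorname{polylog}(1/\epsilon)$ operations. All constants depend only on $h,A,\lambda,\delta$.*

*(b) Suppose (2) fails. For every $\lambda\le\lambda_0(h)$ there are $A,c>0$ with the following property. For arbitrarily large $p$, the class $\mathcal C(h,A,\lambda,1)$ contains an input $S^\emptyset$ and $p/2-1$ inputs $S^v$, all with the same graph and with eigenvalues in $[c,1/c]$. Each $S^v$ differs from $S^\emptyset$ in one symmetric pair of entries, a different pair for each $v$. At one fixed pair $u\sim u'$,*

$$\Theta^*_{uu'}(S^\emptyset)=0,\qquad \Theta^*_{uu'}(S^v)\ge c\quad\text{for all }v.$$

*Any randomized algorithm that finds this entry to within $c/3$, with probability $2/3$ on each input, must read $\Omega(p)$ entries. If the cluster diameters and the overlap stay bounded, then for large $p$ Algorithm 1 has error at least $c$ on some $S^v$.*

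The class with $\delta=1$ is contained in the class for every other $\delta$, so part (b) applies to all margins.

### 3.1 Bounding the error when the series diverges

We drop the stars in this subsection. With sums over ordered pairs, define

$$\mathcal E(x)=\sum_{i,j}|\Theta_{ij}|(x_i-x_j)^2,\qquad \mathcal E_G(x)=\sum_{i\sim j}|\Theta_{ij}|(x_i-x_j)^2 .$$

The first lemma controls all edges of the solution, however long, by those that lie in $G$.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for every input in $\mathcal C(h,A,\lambda,\delta)$, every vector $x$, every node $o$ and every $r\ge1$,*

$$\delta\lambda\,\mathcal E(x)\le\mathcal E_G(x),\tag{4}$$

$$\sum_{i,j\in B(o,r)}|\Theta_{ij}|\le C_0A\lambda^{-3}r^2h(r).\tag{5}$$

*Proof.* The symmetric matrix $M=\Theta\circ W$ has unit row sums. By (3), $M=\Theta\circ S+\lambda|\Theta|$. Since $|S_{ij}|\le1$, this gives $M_{ij}\ge(\delta\lambda-\mathbf 1_{i\sim j})|\Theta_{ij}|$ for $i\ne j$. Hence

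$$x^TMx=\|x\|^2-\tfrac12\sum_{i,j}M_{ij}(x_i-x_j)^2\le\|x\|^2+\tfrac12\mathcal E_G(x)-\tfrac{\delta\lambda}2\mathcal E(x).\tag{6}$$

Put $Y=\Theta^{1/2}\operatorname{diag}(x)W^{1/2}$. Then $x^TMx=\|Y\|_F^2\ge\operatorname{tr}(Y^2)=\|x\|^2$, which is Fiedler's inequality [7]. Together with (6) this proves (4).

The Schur product theorem gives $\Theta\circ S\succeq0$, so also $x^TMx\ge\lambda x^T|\Theta|x$. Take

$$x_i=\exp\big(-\tfrac12\sqrt\lambda\,(d(o,i)-r)_+\big),$$

with $x_i=0$ outside the component of $o$. Adjacent nodes satisfy $(x_i-x_j)^2\le4\sinh^2(\sqrt\lambda/4)\,x_ix_j\le\lambda x_ix_j$. Thus $\mathcal E_G(x)\le\lambda x^T|\Theta|x$, and (6) gives $x^T|\Theta|x\le2\|x\|^2/\lambda$.

Finally, $|B(o,tr)|\le At^3r^2h(r)$ for $t\ge1$, so

$$\|x\|^2\le Ar^2h(r)\sum_{t\ge1}t^3e^{-\sqrt\lambda(t-2)_+}=O\big(A\lambda^{-2}r^2h(r)\big).$$

Since $x\ge0$ and $x=1$ on $B(o,r)$, (5) follows. □

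Condition (2) enters only in the next theorem.

**Theorem 3.** *Assume (2), and choose $K$ with*

$$H_K:=\sum_{k=0}^{K-1}\frac1{h(2^k)}\ge64\,C_0A\delta^{-3}\lambda^{-6}.$$

*Put $R=2^K$, $N=AR^2h(R)$, $a=1/(4N)$ and $b=C_0N/\lambda^3$. Every input in $\mathcal C(h,A,\lambda,\delta)$ satisfies*

$$\Theta_{ij}=0\ \text{ if }d(i,j)\ge R,\qquad \max_i\sum_j|\Theta_{ij}|\le b,\qquad aI\preceq\Theta\preceq bI.$$

*Proof.* For a node $o$, define the cutoff

$$\chi_i=\frac1{H_K}\sum_{k=0}^{K-1}\frac{\min\{1,(2-2^{-k}d(o,i))_+\}}{h(2^k)} .$$

Then $0\le\chi\le1$, $\chi_o=1$, and $\chi_i=0$ when $d(o,i)\ge R$.

The cutoff changes along an edge of $G$ only if the endpoints are at distances $t$ and $t+1$ from $o$, with $2^k\le t<2^{k+1}$ for some $k<K$. Such an edge lies in $B(o,2^{k+1})$, and the change is $1/(2^kh(2^k)H_K)$. By (5) and $h(2r)\le2h(r)$,

$$\mathcal E_G(\chi)\le\sum_{k<K}\frac{8C_0A\lambda^{-3}4^kh(2^k)}{4^kh(2^k)^2H_K^2}=\frac{8C_0A}{\lambda^3H_K}.$$

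Therefore (4) gives $\mathcal E(\chi)\le(\delta\lambda)^2/8$.

For any vector $u$, put $y=\chi\circ u$. Expanding the square verifies the localization identity (see [5])

$$y^T\Theta y=\sum_i\chi_i^2u_i(\Theta u)_i-\tfrac12\sum_{i,j}\Theta_{ij}u_iu_j(\chi_i-\chi_j)^2.$$

By Cauchy–Schwarz, $u_o^2=y_o^2\le W_{oo}\,y^T\Theta y\le2y^T\Theta y$. Consequently

$$u_o^2\le2\sum_i\chi_i^2u_i(\Theta u)_i+\tfrac18(\delta\lambda)^2\|u\|_\infty^2.\tag{7}$$

We use (7) twice. First let $u$ be an eigenvector for the smallest eigenvalue $\eta$ of $\Theta$. Scale it and choose $o$ so that $|u_o|=\|u\|_\infty=1$. Then $1\le2\eta N+1/8$, so $\eta\ge a$.

Next take any $o,j$ with $d(o,j)\ge R$, and let $u=We_j$. The sum in (7) vanishes and $\|u\|_\infty\le2$, so $|W_{oj}|<\delta\lambda$. Since $R\ge2$, the two nodes are nonadjacent, and hence $|W_{oj}-S_{oj}|<\lambda$. By (3), $\Theta_{oj}=0$.

The row sum bound now follows from (5) with $r=R$. It implies $\Theta\preceq bI$. □

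With these bounds in hand, the conjugation method of Combes and Thomas [4] applies.

**Theorem 4.** *Assume (2). Let $(S,G)$ and $(S',G)$ belong to $\mathcal C(h,A,\lambda,\delta)$, with solutions $\Theta,\Theta'$. There are $C,c>0$, depending only on the class, such that for every node $o$,*

$$\sum_j|\Theta_{oj}-\Theta'_{oj}|\le C\max_{d(k,l)<R}e^{-c\,d(o,k)}|S_{kl}-S'_{kl}|.$$

*Proof.* By Theorem 1 we may assume that $G$ is connected. Put $D=\Theta'-\Theta$, so that $W-W'=WDW'$. Let $F$ agree with $S-S'$ on pairs at distance less than $R$, and vanish elsewhere.

By (3), $D_{ij}(Z_{ij}-Z'_{ij})\le0$. Since $D$ vanishes at distance $R$ and beyond,

$$D_{ij}(WDW')_{ij}\le D_{ij}F_{ij}\qquad\text{for all }i,j.$$

Choose $\gamma>0$ with $b(e^{\gamma R}-1)=a/2$. Set $X=\operatorname{diag}(e^{-\gamma d(o,i)})$, $Y=XD$ and $\Theta_\gamma=X\Theta X^{-1}$. Multiplying the last inequality by $X_{ii}^2$ and summing gives

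$$\langle Y,\Theta_\gamma^{-1}YW'\rangle\le\|Y\|_F\|XF\|_F.\tag{8}$$

The absolute row and column sums of $\Theta_\gamma-\Theta$ are at most $a/2$, so its spectral norm is at most $a/2$. For $z=\Theta_\gamma y$ it follows that

$$z^T\Theta_\gamma^{-1}z=y^T\Theta_\gamma y\ge\frac a2\|y\|^2\ge\frac a{8b^2}\|z\|^2.$$

Apply this to the columns of $Y(W')^{1/2}$ and use $W'\succeq I/b$. The left side of (8) is then at least $a\|Y\|_F^2/(8b^3)$. Hence $\|Y\|_F\le(8b^3/a)\|XF\|_F$.

Row $o$ of $Y$ equals row $o$ of $D$, and it has at most $N$ nonzero entries. Moreover

$$\|XF\|_F^2\le N\Big(\sum_ke^{-\gamma d(o,k)}\Big)\max_{k,l}e^{-\gamma d(o,k)}F_{kl}^2.$$

The sum is bounded because $|B(o,r)|\le Ar^3$. This proves the theorem with $c=\gamma/2$. □

*Proof of Theorem 2(a).* Fix a cluster, and obtain $S'$ from $S$ by zeroing the entries between $\mathcal V_\alpha^+$ and its complement. Then $(S',G)$ is in the class. By Theorem 1, its solution agrees with $\Theta^{(\alpha)}$ on the rows in $\mathcal V_\alpha^+$.

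If $o\in\mathcal V_\alpha$, $d(k,l)<R$ and $S_{kl}\ne S'_{kl}$, then $d(o,k)>r-R$. Theorem 4 therefore bounds the error in row $o$ by $O(e^{-cr})$. By Theorem 3, the error matrix has at most $N$ nonzero entries in each row and column. The spectral bound follows.

For the running time, use singleton clusters and $r=O(\log(1/\epsilon))$. Each sub-problem has at most $Ar^3$ variables, is found by breadth-first search, and belongs to the class. By Theorem 3 its objective is uniformly strongly convex near the solution. An interior point method [18] thus solves it to accuracy $O(\epsilon/N)$ in time polynomial in $r$. Discard the computed entries at distance $R$ or more. One entry needs two sub-problems, and the whole matrix needs $p$. □

### 3.2 Long-range dependence when the series converges

Let $H$ be a graph with $q$ nodes, maximum degree at most 6 and Laplacian $\Delta$. The matrix $P=I-\Delta/12$ is stochastic and positive semidefinite. Call a family of such graphs, with $q\to\infty$, *uniformly transient* if one summable sequence $(\epsilon_t)_{t\ge0}$ satisfies $(P^t)_{xx}-1/q\le\epsilon_t$ for all its graphs and nodes. Since $P^t-\mathbf 1\mathbf 1^T/q\succeq0$, this implies

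$$|(P^t)_{xy}-1/q|\le\epsilon_t\qquad\text{for all }x,y.\tag{9}$$

On such graphs, the estimator can turn short-range covariance into long-range covariance.

**Lemma 2.** *For a uniformly transient family and every sufficiently small $\lambda$, there is an integer $\ell$ such that every large member $H$ carries a matrix $\Sigma$ with these properties:*

1. *$3\lambda I\preceq\Sigma\preceq(\ell+1)I$ and $\Sigma_{xx}\le1/2$;*
2. *$\Sigma_{xy}=0$ when $d_H(x,y)>\ell$;*
3. *for the input $\Sigma$, every entry of $W^*$ is at least $\lambda/4$.*

*Proof.* Put $\kappa=2(1+\sum_t\epsilon_t)$ and let $\lambda\le1/(15\kappa)$. Choose $\ell\ge1$ with $\sum_{t\ge\ell}\epsilon_t\le\lambda/4$. For $q\ge\ell$, choose $\beta\in(0,1)$ with

$$\frac{\beta^\ell}{\kappa q(1-\beta)}=\frac\lambda2 .$$

Set $\Theta^0=\kappa(I-\beta P)$. Split its inverse $W^0=\kappa^{-1}\sum_t\beta^tP^t$ into the terms with $t<\ell$, called $W^<$, and the remainder $W^>$. By (9), all entries of $W^>$ lie in $[\lambda/4,3\lambda/4]$. Define

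$$\Sigma_{xy}=\begin{cases}W^0_{xy}-\lambda\operatorname{sign}\Theta^0_{xy}&\text{if }\Theta^0_{xy}\ne0,\\ W^<_{xy}&\text{otherwise.}\end{cases}$$

Then $\Theta^0$ satisfies (3), with slack at least $\lambda/4$ off its support. Since $W^<$ has nonnegative entries, property 3 holds. Property 2 is immediate.

The matrix $\Sigma-W^<$ has absolute row sums at most $3\lambda/4+6\cdot7\lambda/4<12\lambda$. Also $\kappa^{-1}I\preceq W^<\preceq\ell\kappa^{-1}I$. These facts give the eigenvalue bounds. Lastly, $\Sigma_{xx}\le W^<_{xx}\le\kappa^{-1}(\ell/q+\sum_t\epsilon_t)\le1/2$. □

Suitable graphs exist for every growth function that fails the test. The next lemma is proved in the Appendix.

**Lemma 3.** *If (2) fails, there is a uniformly transient family in which $|B(x,r)|\le72r^2h(r)$ for all $x$ and all $r\ge1$.*

We now show that long-range covariance transmits the effect of one cut edge.

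**Lemma 4.** *Split the variables into clusters $U,U'$, and let $W^1,W^2$ be the inverses of the solutions of (1) on them. Let $u\ne v$ in $U$ and $u'\ne v'$ in $U'$ satisfy $W^1_{uv},W^2_{u'v'}\ge m>0$. Put $\tau=\lambda^2m^2/64$. Assume that $-\lambda\le S_{uu'}\le-\lambda+\tau$, and that all between-cluster entries other than $S_{uu'}$ and $S_{vv'}$ have absolute value at most $\lambda/2$.*

1. *If $|S_{vv'}|\le\lambda$, then $\Theta^*_{uu'}=0$.*
2. *If $S_{vv'}=\lambda+\rho$ with $\lambda^2/8\le\rho\le\lambda^2/4$, then $\Theta^*_{uu'}\ge\tau/8$.*

*Proof.* Since $m\le2$, we have $|S_{uu'}|\le\lambda$. The first claim is then Theorem 1.

For the second, put $w=W^1_{vv}$ and $w'=W^2_{v'v'}$, both in $[\lambda,2]$. Construct a centered Gaussian vector as follows. Draw its coordinates $v,v'$ with covariance $\Gamma=\begin{pmatrix}w&\rho\\\rho&w'\end{pmatrix}\succ0$. Then fill in the two clusters independently, using the conditional laws given by $W^1$ and $W^2$. The resulting covariance $\tilde W$ has diagonal blocks $W^1,W^2$, and

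$$\tilde W_{xy}=\frac{\rho\,W^1_{xv}W^2_{v'y}}{ww'}\qquad(x\in U,\ y\in U').$$

These entries have absolute value at most $2\rho/\sqrt{ww'}\le\lambda/2$. Also $\tilde W_{uu'}\ge\rho m^2/4\ge2\tau$.

The inverse $\tilde\Theta$ is the block solution plus $\Gamma^{-1}-\operatorname{diag}(1/w,1/w')$ in the coordinates $v,v'$. Its only new nonzero pair is $\tilde\Theta_{vv'}<0$, and there $\tilde W_{vv'}=S_{vv'}-\lambda$. So $\tilde\Theta$ satisfies (3) at every pair except $\{u,u'\}$.

Put $D=\Theta^*-\tilde\Theta$ and $E=\tilde W-W^*$, so that $D=\Theta^*E\tilde\Theta$. By (3), $D_{ij}E_{ij}\le0$ away from $\{u,u'\}$. Using Cauchy–Schwarz in the third step,

$$2\Theta^*_{uu'}E_{uu'}\ge\langle D,E\rangle=\|(\Theta^*)^{1/2}E\tilde\Theta^{1/2}\|_F^2\ge\frac{E_{uu'}^2}{W^*_{uu}\tilde W_{u'u'}}\ge\frac{E_{uu'}^2}4.$$

Finally $W^*_{uu'}\le S_{uu'}+\lambda\le\tau$. Thus $E_{uu'}\ge\tau$, and $\Theta^*_{uu'}\ge\tau/8$. □

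*Proof of Theorem 2(b).* Take $H$ from Lemma 3 and $\Sigma$ from Lemma 2. Place two variables $x,x'$ at each node of $H$, so that $p=2q$. Join two variables in $G$ when their nodes are within distance $\ell$ in $H$. The growth condition holds with $A=144\ell^3$.

Fix a node $u$, and let $m=\lambda/8$ and $\tau=\lambda^2m^2/64$. Obtain $S^\emptyset$ from $\Sigma\oplus\Sigma$ by setting the pair $(u,u')$ to $-\lambda+\tau/2$. For $v\ne u$, obtain $S^v$ by also setting the pair $(v,v')$ to $\lambda+3\lambda^2/16$.

These changes have spectral norm at most $2\lambda$, so all eigenvalues lie in $[\lambda,\ell+3]$. Lemma 4 gives $\Theta^*_{uu'}=0$ for $S^\emptyset$ and $\Theta^*_{uu'}\ge\tau/8$ for each $S^v$. Take $c=\min\{\tau/8,1/(\ell+3)\}$.

An algorithm behaves identically on $S^\emptyset$ and $S^v$ until it reads the pair $(v,v')$. To succeed on both, it must read this pair with probability at least $1/3$ when run on $S^\emptyset$. Summing over $v$, it reads at least $(p/2-1)/3$ entries in expectation.

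For Algorithm 1, choose $v$ so far from $u$ that the sub-problems for rows $u$ and $u'$ do not contain it. Theorem 1, applied to those sub-problems, gives $\bar\Theta_{uu'}=0$ on the input $S^v$. □

**Size of the constants.** For $h=1$, Theorem 3 gives $R=\exp(O(A\delta^{-3}\lambda^{-6}))$. Superpolynomial dependence of the overlap on $A$ cannot be avoided. To see this, run the construction above with $h(r)=\min\{r,(1+\log r)^2\}$. The graph in the Appendix consists of at most $h(L)$ copies of an $L\times L$ torus. The inputs therefore also have quadratic growth, with $A=O(\log^2L)$, while influence travels a distance $\Omega(L)$. So, for fixed small $\lambda$, singleton clusters can require overlap $\exp(\Omega(\sqrt A))$.

## 4 Results in Three Dimensions

Theorem 2(b) is a worst-case statement. We now show that its mechanism occurs for ordinary spatial covariances, and that it can survive sampling noise.

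On the torus $\mathbb Z_L^D$, let $\hat f(\xi)=\sum_xf(x)e^{-\mathrm i\xi\cdot x}$, with frequencies represented in $(-\pi,\pi]^D$. Norms in $x$ use counting measure, and norms in $\xi$ use the uniform probability measure. The Hausdorff–Young inequalities read $\|f\|_4\le\|\hat f\|_{4/3}$ and $\|\hat f\|_4\le\|f\|_{4/3}$.

The Laplacian has symbol $\omega(\xi)=\sum_j(2-2\cos\xi_j)\ge4|\xi|^2/\pi^2$. For $D\in\{2,3\}$, comparison with a Gaussian integral gives

$$(P^t)_{xx}-L^{-D}\le L^{-D}\sum_{\xi\ne0}e^{-t\omega(\xi)/12}\le C(1+t)^{-D/2}e^{-ct/L^2}.\tag{10}$$

In particular, the three-dimensional tori are uniformly transient.

### 4.1 Stationary fields

Let $\lambda_{\max}=\max_{i\ne j}|S_{ij}|$, the smallest penalty at which $\Theta^*$ is diagonal.

**Theorem 5.** *Let $L$ be an odd prime, and let $S_{xy}=s(x-y)$ be a correlation matrix on $\mathbb Z_L^3$. Assume that $s\ge0$, and that $s$ is invariant under permutations and sign changes of the coordinates. If $\lambda\ge\lambda_{\max}/2$, then the average entry $m$ of $W^*$ satisfies*

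$$\sum_y(W^*_{xy}-m)^4\le C\quad\text{for all }x,\qquad m\ge a-Cn_a^{-1/4}\quad\text{for all }a>0.$$

*Here $n_a=\#\{x\ne0:s(x)\ge\lambda+a\}$, and $C$ is an absolute constant.*

*Proof.* First minimize (1) under the additional constraints $\Theta_{xy}\le0$ for $x\ne y$. The minimizer is unique, so it inherits the symmetries of $S$. Write it as $\theta(I-Q)$, where $Q$ is convolution with a nonnegative kernel and $Q(0)=0$. Positive definiteness gives $\sum_zQ(z)<1$.

The inverse $\theta^{-1}\sum_tQ^t$ has a nonnegative kernel $w$. The optimality conditions give $\theta^{-1}\le w(0)=1+\lambda\le2$. For $x\ne0$ they give $w(x)\ge s(x)-\lambda$, with equality when $Q(x)>0$.

Let $x$ maximize $w$ among the nonzero sites. If $Q(x)>0$, then $w(x)\le\lambda_{\max}-\lambda\le\lambda$. If $Q(x)=0$, then

$$w(x)=\sum_zQ(z)w(x-z)\le w(x)\sum_zQ(z),$$

so $w(x)=0$. In either case $w\le\lambda\le s+\lambda$ away from the origin. Thus (3) holds, and the constrained minimizer is $\Theta^*$.

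Let $z\ne0$ have a nonzero coordinate $t$. The average of $\cos(\xi\cdot z)$ over sign changes of $z$ is $\prod_j\cos(\xi_jz_j)$. Averaging also over permutations gives at most

$$\tfrac13\sum_j|\cos(t\xi_j)|\le1-\tfrac16\sum_j\sin^2(t\xi_j)=1-\frac{\omega(2t\xi)}{24}.$$

Since $\omega/24\le1$, it follows that $1-\hat Q(\xi)$ is at least a fixed convex combination of the functions $\omega(2t\xi)/24$ with $t\not\equiv0 \pmod L$. As $L$ is an odd prime, multiplication by $2t$ permutes the nonzero frequencies. Jensen's inequality now yields

$$\frac1p\sum_{\xi\ne0}\hat w(\xi)^{4/3}\le\frac{48^{4/3}}p\sum_{\xi\ne0}\omega(\xi)^{-4/3}=O(1),$$

because $8/3<3$. Since $m=\hat w(0)/p$, Hausdorff–Young proves the first bound. If $m<a$, that bound gives $n_a(a-m)^4\le C$, which proves the second. □

For example, take a periodized Gaussian or Matérn correlation with length scale $\ell\ll L$, and fix $\lambda\in[1/2,1)$. For every $0<a<1-\lambda$, the count $n_a$ is of order $\ell^3$. So for large $\ell$, nearly all fitted covariances are at least $1-\lambda-o(1)$, although distant variables are almost independent. In particular $\|W^*\|_2$, which appears in the bound of [8], is of order $p$.

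### 4.2 Sample covariances

In this subsection, $\Sigma$, $S^\emptyset$ and $S^v$ are the matrices of Section 3.2 built on $H=\mathbb Z_L^3$. They describe well-conditioned Gaussian fields with a finite range of dependence. Constants may depend on $\lambda$ but not on $L$.

**Theorem 6.** *Fix a sufficiently small $\lambda$. There are $\epsilon_0,C,c>0$ such that the following hold for all large $L$.*

*(a) Every input within $\epsilon_0$ of $\Sigma$ entrywise has $W^*_{xy}\ge\lambda/8$ for all $x,y$.*

*(b) Let $S$ be the sample covariance of $n\ge C\log p$ independent observations. If they come from $\mathcal N(0,S^\emptyset)$, then $\Theta^*_{uu'}=0$ with probability at least $1-1/p$. If they come from $\mathcal N(0,S^v)$, for any given $v\ne u$, then $\Theta^*_{uu'}\ge c$ with probability at least $1-1/p$.*

*Proof.* Write the solution from Lemma 2 as $\Theta^0=\eta I+\mu\Delta$, with $\eta=\kappa(1-\beta)$ and $\mu=\kappa\beta/12$. For large $L$ we have $\mu\ge\kappa/24$. The eigenvalue $\eta$ tends to zero, so we use coordinates in which it causes no loss.

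Let $z=(\psi,\gamma)$ assign a number $\psi_x$ to each node and a number $\gamma_e$ to each edge of $H$. Let $\Psi=\operatorname{diag}(\psi)$, let $\Delta_\gamma$ be the Laplacian with weights $\gamma$, and set

$$W(z)=e^\Psi(\Theta^0+\Delta_\gamma)^{-1}e^\Psi.$$

We have $\|(W^0)^{1/2}\Delta_\gamma(W^0)^{1/2}\|_2\le\|\gamma\|_\infty/\mu$ and $W^0_{xx}\le1$. The Neumann series therefore shows that $W(z)$ has uniformly bounded first and second derivatives on $\|z\|_\infty\le\min\{1,\mu/2\}$. Here both $z$ and $W(z)$ are measured by their largest absolute entry.

Let $F(z)$ list the entries of $W(z)$ on the diagonal and on the edges of $H$. Its derivative $T=F'(0)$ is a square matrix. We need the following lemma, whose proof is in the Appendix.

**Lemma 5.** *$T$ is invertible, and $\|T^{-1}y\|_\infty\le C\|y\|_\infty$ for all $y$.*

Let $y$ list the entries of $S-\Sigma$ in the same positions. For small $\epsilon_0$, the map $z\mapsto z-T^{-1}(F(z)-F(0)-y)$ is a contraction of a ball of radius $O(\epsilon_0)$. At its fixed point, $W(z)-S=W^0-\Sigma$ on the diagonal and edges, and $W(z)^{-1}$ has the same sign pattern as $\Theta^0$. At all other positions,

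$$|W(z)_{ij}-S_{ij}|\le3\lambda/4+O(\epsilon_0)<\lambda.$$

By (3), $W^*=W(z)$. Its entries are at least $\lambda/4-O(\epsilon_0)\ge\lambda/8$, which proves (a).

For (b), use the standard Gaussian tail bound for sample covariances and a union bound (see [15]). With probability at least $1-1/p$, every entry of $S$ is within $\min\{\epsilon_0,\tau/2\}$ of its population value. Part (a) then applies to both diagonal blocks. Since $\tau/2\le\lambda^2/16$, all hypotheses of Lemma 4 hold with $m=\lambda/8$. □

Our negative results concern entrywise and spectral accuracy. They do not rule out a useful warm start in three dimensions. They show that sub-problems of bounded diameter cannot replace the global solve there, as they can in the plane.

## Appendix

### A.1 Proof of Lemma 3

We join copies of a planar torus at a sparse sequence of scales, following an idea of Laakso [9].

Since (2) fails, $h$ is unbounded. For $j\ge1$, let $\nu_j$ be the least integer $\nu\ge0$ with $h(2^\nu)\ge2^j$. Because $h(1)=1$ and $h(2r)\le2h(r)$, we have $1\le\nu_1<\nu_2<\cdots$. Moreover

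$$\sum_{j\ge1}2^{-j}\nu_j=\sum_{\nu\ge0}\ \sum_{j:\,2^j>h(2^\nu)}2^{-j}\le\sum_{\nu\ge0}\frac2{h(2^\nu)}<\infty.\tag{11}$$

Put $b_j=2^{\nu_j}$. For $k\ge2$ and $L=b_k$, let $H$ have nodes $(x,\zeta)\in\mathbb Z_L^2\times\{0,1\}^k$. For each $\zeta$, include the edges of the torus. Also include the edge that flips bit $j$ whenever $x_1\equiv b_j/2\pmod{b_j}$. These residue classes are disjoint, so all degrees are at most 5.

*Growth.* Paths of length at most $r$ from a given node keep $x_1$, lifted to $\mathbb Z$, in an interval of length $2r$. Integers in the classes $j<j'$ differ by at least $b_j/2$. The interval therefore meets at most one class with $b_j>4r$. The number $J$ of indices with $b_j\le4r$ satisfies $2^J\le h(4r)\le4h(r)$. So a ball of radius $r$ has at most $(2r+1)^22^{J+1}\le72r^2h(r)$ nodes.

*Return probabilities.* For $\sigma\subseteq\{1,\dots,k\}$, the matrix $P$ acts on functions $f(x)\prod_{j\in\sigma}(-1)^{\zeta_j}$ through

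$$P_\sigma=I-\tfrac1{12}(\Delta_{\mathbb Z_L^2}+2U_\sigma).$$

Here $U_\sigma$ is the diagonal indicator of the residue classes indexed by $\sigma$. The diagonal entry of $P^t$ at $(x,\zeta)$ equals $2^{-k}\sum_\sigma(P_\sigma^t)_{xx}$. Each $P_\sigma$ is positive semidefinite, and $0\le P_\sigma\le P_\emptyset$ entrywise.

Suppose $\min\sigma=j$. Divide each line in the first coordinate direction into segments of $b_j$ sites, each starting at a site $x^0$ of class $j$. On such a segment, Cauchy–Schwarz gives

$$f(x)^2\le b_j\Big(f(x^0)^2+\sum_{\text{edges }\{y,y'\}\text{ of the segment}}(f(y)-f(y'))^2\Big).$$

Summing over all sites shows that $P_\sigma\preceq(1-b_j^{-2}/12)I$. By (10) and $b_j\le L$,

$$(P_\sigma^t)_{xx}\le e^{-t/(24b_j^2)}\big(P_\emptyset^{\lfloor t/2\rfloor}\big)_{xx}\le e^{-t/(24b_j^2)}\Big(\frac1{L^2}+\frac C{1+t}\Big)\le\frac{C'}{1+t}e^{-ct/b_j^2}.$$

A fraction $2^{-j}$ of the sets $\sigma$ have minimum $j$. By (10), the empty set contributes at most $1/q+C2^{-k}(1+t)^{-1}e^{-ct/b_k^2}$. We may thus take

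$$\epsilon_t=\frac{C''}{1+t}\sum_{j\ge1}2^{-j}e^{-ct/b_j^2},$$

which does not depend on $k$. Its sum over $t$ is $O(\sum_j2^{-j}\nu_j)$, and this is finite by (11). □

### A.2 Proof of Lemma 5

Write $\Theta=\Theta^0$ and $W_{xy}=W^0_{xy}=w(x-y)\in[\lambda/4,1]$. In the direction $z=(\psi,\gamma)$, the derivatives of $W(z)$ and of its inverse are

$$\dot W=\Psi W+W\Psi-W\Delta_\gamma W,\qquad \dot\Theta=\Delta_\gamma-\Psi\Theta-\Theta\Psi.$$

*Step 1: invertibility in $\ell_2$.* The matrix $\dot\Theta$ is supported on the diagonal and the edges. Also $\dot W=-W\dot\Theta W$ and $\Theta\preceq\kappa I$. Hence

$$\kappa^{-2}\|\dot\Theta\|_F^2\le-\langle\dot\Theta,\dot W\rangle\le\sqrt2\,\|\dot\Theta\|_F\|Tz\|_2,$$

so $\|\dot\Theta\|_F\le C\|Tz\|_2$.

For an edge $e=\{i,j\}$ we have $\gamma_e=\mu(\psi_i+\psi_j)-\dot\Theta_{ij}$. Put $\pi_{xe}=(W_{xi}-W_{xj})^2$. Substituting for $\gamma_e$ in $\dot W_{xx}$ gives

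$$2w(0)\psi_x-\mu\sum_{e=\{i,j\}}\pi_{xe}(\psi_i+\psi_j)=\dot W_{xx}-\sum_{e=\{i,j\}}\pi_{xe}\dot\Theta_{ij}.\tag{12}$$

From $W\Theta W=W$ and $\eta\sum_yW_{xy}=1$ we get

$$\mu\sum_e\pi_{xe}=w(0)-\eta\sum_yW_{xy}^2\le w(0)-\lambda/4.$$

Both sums in (12) are convolutions with nonnegative kernels. Young's inequality therefore gives $(\lambda/2)\|\psi\|_2\le\|Tz\|_2+C\|\dot\Theta\|_F$. With the formula for $\gamma_e$, this proves $\|z\|_2\le C\|Tz\|_2$.

Group each node with its three forward edges. Then $T$ is convolution with a $4\times4$ matrix kernel $K$. We have shown that $\Phi(\xi)=\hat K(\xi)^{-1}$ exists and is bounded uniformly in $\xi$ and $L$.

*Step 2: decay of $K$.* Let $\partial_j$ be the forward difference quotient in $\xi_j$, with step $2\pi/L$. It corresponds to multiplication by a factor whose modulus lies between $2|x_j|/\pi$ and $|x_j|$, where $|x_j|\le L/2$.

Put $g_i(x)=w(x+e_i)-w(x)$. Step 1 gives $\|g_i\|_2^2\le1/\mu$. The transform

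$$\hat g_i(\xi)=\frac{e^{\mathrm i\xi_i}-1}{\eta+\mu\omega(\xi)}$$

vanishes at zero, is $O(|\xi|^{-1})$, and has gradient $O(|\xi|^{-2})$. Use the bound on its values when $|\xi|\le4\pi/L$, and the gradient bound otherwise. This gives $|\partial_j\hat g_i(\xi)|\le C(|\xi|+1/L)^{-2}$. Thus $\|\partial_j\hat g_i\|_{4/3}\le C$, and Hausdorff–Young gives $\|(1+|x|)g_i\|_4\le C$.

By the formula for $\dot W$, each entry of $K$ is either bounded with bounded support, or, up to sign and reflection, a product of two translates of some $g_i$ by bounded shifts. Hölder's inequality gives

$$\||x|^2K\|_2\le C,\qquad \||x|K\|_{4/3}\le C.$$

Hence $\|\partial_j^2\hat K\|_2\le C$ and $\|\partial_j\hat K\|_4\le C$.

*Step 3: decay of the inverse.* This step is a quantitative form of Wiener's lemma. We have

$$\partial_j\Phi(\xi)=-\Phi(\xi+2\pi e_j/L)\,\partial_j\hat K(\xi)\,\Phi(\xi),$$

so $\|\partial_j\Phi\|_4\le C$. Taking another difference produces three terms. Up to shifts and bounded factors, one is $\partial_j^2\hat K$, and the other two are products of $\partial_j\Phi$ and $\partial_j\hat K$. Therefore $\|\partial_j^2\Phi\|_2\le C$.

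By Parseval, the kernel $K'$ of $T^{-1}$ satisfies $\|(1+|x|^2)K'\|_2\le C$. Since $\sum_{x\in\mathbb Z^3}(1+|x|^2)^{-2}<\infty$, Cauchy–Schwarz gives $\|K'\|_1\le C$. This bounds $T^{-1}$ on $\ell_\infty$. □
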